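# Near-Optimal High-Probability Regret for Caching When Only Misses Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching with $k$ slots, $n$ pages and $T$ adversarial requests, where the learner is told the requested page only when it is *not* cached. If loading pages is free, we obtain regret $O(\sqrt{(k+\log(1/\delta))T})$ with probability $1-\delta$, with no dependence on $n$. Our main result concerns caches that pay for each load or can load a page only after missing it. For $k\ge2$ and $n\ge 2k$, the minimax regret in both models is
$$\widetilde\Theta\big(\sqrt{kT}+k^{-1/3}T^{2/3}\big),$$
and the upper bound holds with high probability. Hiding the hits therefore costs only logarithmic factors up to $T=k^5$. For longer horizons, our bound improves on mini-batching by a factor of $k$. The high-probability step for paid loads uses an idea of Luo, Tong, Zhang and Zhang (2023): an action that is usually played, and cannot be observed while played, should be estimated pessimistically.

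**Keywords:** online caching, partial feedback, switching costs, high-probability regret

## 1 Introduction

In online caching, a learner holds $k$ out of $n$ pages. One page is requested in each of $T$ rounds, and the learner suffers a miss if it does not hold that page. When all requests are visible, the minimax regret against the best fixed cache is $\Theta(\sqrt{kT})$ (Paschos et al., 2019; Bhattacharjee et al., 2020). The $\sqrt T$ rate survives a charge for loading pages (Mukhopadhyay and Sinha, 2021).

However, the party that manages a cache often does not see the hits. An operating system without reference bits is notified only of page faults. An origin server that manages a remote cache receives only the requests that the cache could not serve. In either case, the way to learn whether a cached page is still popular is to evict it.

To our knowledge, the minimax regret under this *miss-only feedback* had not been determined. Standard tools give a partial answer. Viewing the uncached pages as a semi-bandit action (Audibert et al., 2014), mirror descent gives $O(\sqrt{kT})$ expected regret, but it redraws the cache in every round. When loads are charged, mini-batching (Arora et al., 2012) turns this into $O((kT)^{2/3})$, which is vacuous for $T\le k^2$.

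**Table 1.** Regret for online caching. The two-sided bound is for $k\ge2$ and $n\ge2k$.

| Cost model | Miss-only, standard tools (in expectation) | Miss-only, this work (high probability) |
|---|---|---|
| Free loads | $O(\sqrt{kT})$ | $O(\sqrt{(k+\log(1/\delta))T})$ |
| Paid loads or demand paging | $O((kT)^{2/3})$ | $\widetilde\Theta(\sqrt{kT}+k^{-1/3}T^{2/3})$ |

We determine the dependence on both $k$ and $T$ (see Table 1):

- In Section 3, we show that with free loads the full-information rate is attainable with high probability, even against an adaptive adversary.
- In Section 4, we give an algorithm with high-probability regret $\widetilde O(\sqrt{kT}+k^{-1/3}T^{2/3})$ for paid loads and for demand paging.
- In Section 5, we prove a matching lower bound. Up to logarithms, the minimax regret thus *decreases* as $k$ grows from $2$ to $T^{1/5}$, and increases afterwards.

**Techniques.** Luo et al. (2023) study feedback graphs in which some actions are observed only when another action is played. They isolate the one such action that has probability above $1/2$, bias its estimate against it to cancel its deviation, and shift the losses by an observed quantity. Every page in our problem is an action of this kind, and up to $2k$ of them can have probability above $1/2$. For paid loads, we likewise bias the estimates against all of them at once.

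This bias alone is not enough. We let pairs of pages share a slot, which earns a profit proportional to the variance of the request counts across pages. This profit pays for both the bias and the variance of the shifted estimator. It fails to do so only when few slots are contested, and in that case redrawing the cache is cheap.

**Related Works.** Partial observation in caching has been studied with noisy estimates of all requests (Ben Mazziane et al., 2023), and with stochastic requests of which only the hits are seen (Bura et al., 2022). Dekel et al. (2014) proved the $T^{2/3}$ lower bound for bandits with switching costs, and our lower bound uses their multi-scale random walk. Cesa-Bianchi et al. (2026) treat switching costs on feedback graphs with one action per round.

Several components have earlier sources. Saad and Blanchard (2023) center their estimates at a sampled expert and pay for the variance with the curvature of an exp-concave loss. Our losses are linear, and the shared slots supply the curvature. Our penalty on the running maximum of an importance weight follows Lee et al. (2020) and Zimmert and Lattimore (2022). We also use implicit exploration (Neu, 2015), dependent rounding (Srinivasan, 2001), and exponentially weighted thresholds from randomized ski rental (Karlin et al., 1994; Purohit et al., 2018).

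## 2 Problem Setup and Notations

Let $1\le k<n$ and $T\ge\max\{k,8\}$. In round $t$, the learner holds a cache $C_t\subseteq[n]$ with $|C_t|\le k$, and a page $r_t$ is requested. If $r_t\notin C_t$, the learner suffers a miss and observes $r_t$. Otherwise it learns only that the round was a hit. Let $T_i$ be the number of requests for page $i$, and define
$$\mathrm{Reg}=\mathrm{Cost}-\min_{|S|=k}\sum_{i\notin S}T_i .$$
We write $S^\star$ for a minimizer and $u$ for its indicator vector.

**Cost Models.** We consider three models.

- *Free loads:* Cost is the number of misses. The request $r_t$ may depend on all earlier rounds.
- *Paid loads:* Cost is the number of misses plus $\sum_t|C_t\setminus C_{t-1}|$, where $C_0=\emptyset$.
- *Demand paging:* Cost is the number of misses, but $C_1=\emptyset$ and $C_{t+1}\subseteq C_t\cup\{r_t\}$.

In the last two models, the requests are fixed in advance.

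Any paid-load algorithm yields a demand-paging algorithm with no larger cost. Simulate it and hold $C'_{t+1}=(C'_t\cup\{r_t\})\cap C_{t+1}$. Since $C'_t\subseteq C_t$, every simulated miss is observed. Each additional miss can be charged to a distinct load. We therefore prove the upper bound for paid loads and the lower bound for demand paging.

**Fractional Caches.** A fractional cache is a vector $x\in[0,1]^n$ with $\sum_ix_i=k$. We associate with it
$$y_i=1-x_i,\qquad w_i=x_iy_i,\qquad h=\sum_iw_i,\qquad H=\{i:x_i>1/2\}.$$
Pages in $H$ are *heavy* and the others are *light*. The quantity $h$ measures how many slots are contested. Lemma 8 provides a distribution $\mathrm{Round}(x)$ over $k$-sets with marginals $x$.

**Other Notations.** $D_\psi$ is the Bregman divergence of $\psi$, and $\mathbf 1_S$ is the indicator vector of $S$. The notation $O(\cdot)$ hides universal constants. A tilde also hides powers of $\log(nT/\delta)$.

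## 3 Optimal High-Probability Regret for Free Loads

A request for page $i$ is observed with probability $y_i$. Importance weighting can therefore greatly overstate the popularity of a heavy page, which then stays cached and unobserved. Algorithm 1 prevents this by shrinking the estimate by the factor $y_i/(y_i+\gamma)$. This is implicit exploration on the set of uncached pages, and its effect is pessimism about the heavy ones.

> **Algorithm 1 (free loads).** Let $y_1=(1-k/n)\mathbf 1$ and $\phi(y)=\sum_i(y_i\log y_i-y_i)$. For $t=1,\dots,T$:
>
> 1. Draw $C_t\sim\mathrm{Round}(\mathbf 1-y_t)$.
> 2. Set $\hat\ell_{t,i}=\mathbb 1\{r_t=i,\ i\notin C_t\}/(y_{t,i}+\gamma)$.
> 3. Let $y_{t+1}$ minimize $2\gamma\langle y,\hat\ell_t\rangle+D_\phi(y,y_t)$ over $y\in[0,1]^n$ with $\sum_iy_i=n-k$.

A union bound over all comparators would introduce $\log n$. We avoid it by averaging one supermartingale over all subsets of pages (Appendix A).

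**Theorem 1.** *Let $\Lambda=k+\log(1/\delta)$ and $\gamma=\sqrt{\Lambda/T}$. With free loads, Algorithm 1 satisfies $\mathrm{Reg}\le4\sqrt{\Lambda T}+4\log(1/\delta)$ with probability at least $1-\delta$.*

## 4 High-Probability Regret for Paid Loads and Demand Paging

To limit loads, we redraw the cache only once per window. A window of length $k\beta$ gives a typical contested page about $\beta$ requests, so its estimate has variance of order $\beta^2$. Balancing this variance against the loads leads to $T^{2/3}$. We make four changes to this scheme.

First, in half of the windows, contested pages share slots in pairs. Each pair profits in proportion to the squared difference of its request counts.

Second, in the other windows, we estimate counts relative to one uncached contested page. The variance then involves the same squared differences. This requires room to leave two contested pages out together, which we have when $h\ge3$. When $h<3$, a redraw needs only $O(1)$ loads, so we use shorter windows instead.

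Third, a *guard* limits the damage from bursts by lending a random slot to any page that is missed too often. A random slot serves at most $\beta$ requests per window on average.

Fourth, we bias the estimates against heavy pages. Our penalty is data-dependent so that the profit of the pairs can cover it.

The parameters are
$$L=\lceil3\log_2(nT/\delta)\rceil,\qquad \beta=\big\lceil\max\{(T/k)^{1/2},(T/k^2)^{2/3}\}\big\rceil,\qquad M=400\beta L,$$
$$\kappa=2^{-17}/M,\qquad \lambda=16L/\kappa,\qquad \eta=1/(8\lambda),\qquad B=k/\kappa .$$
Let $\psi(x)=\sum_i\big(x_i\log x_i-\log(1-x_i)\big)$, and let $\mathcal X$ be the set of fractional caches with all $x_i\le1-1/(nT)$. We omit the window index $s$ when it is clear.

> **Algorithm 2 (paid loads).** Start with $x=(k/n)\mathbf 1$ and $\rho=0\in\mathbb R^n$. For windows $s=1,2,\dots$:
>
> 1. **Length.** If $h\ge3$, the window is *long* and $\beta_s=\beta$. Otherwise it is *short* and $\beta_s=\lceil\sqrt\beta\rceil$. It lasts $k\beta_s$ rounds, or until round $T$. Set $\Theta_s=20\beta_sL$ and $M_s=20\Theta_s$. Let $c_i$ denote the number of requests for $i$ in the window, and let $\ell_i=\min\{c_i,M_s\}$.
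>
> 2. **Baseline.** In a long window, define $x^j_j=0$ and $x^j_i=x_i+x_jw_i/(h-w_j)$ for $i\ne j$. Draw $J$ with $\Pr(J=j)=w_j/h$, and set $x'=x^J$ and $x^\circ=2x-\sum_j(w_j/h)x^j$. In a short window, set $x'=x^\circ=x$ and read $\ell_J$ as $0$.
>
> 3. **Plan.** A fair coin selects one of two plans.
>    - *Measure.* Hold $S\sim\mathrm{Round}(x')$. Each page outside $S$ is a *unit*.
>    - *Hedge.* Draw $S,S'\sim\mathrm{Round}(x^\circ)$ independently, and pair $S\setminus S'$ with $S'\setminus S$ by a uniform bijection. Each page of $S\cap S'$ has its own slot. Each pair shares a slot, whose first occupant is chosen by a fair coin. When the absent member is requested, it then takes the slot with probability $1/(2M_s)$. Each pair, and each page outside $S\cup S'$, is a *unit*.
>
> 4. **Guard.** Draw $j\in[L]$ with probability $2^{j-1}/(2^L-1)$. Set $\theta=20\beta_sj$ when hedging and $\theta=M_s+20\beta_sj$ when measuring. Order the $k$ slots uniformly at random. When a unit reaches $\theta$ misses under the plan, freeze it, so that it makes no swap at this miss or later. Pin the page just missed in the next slot of the order until the window ends, displacing that slot's planned occupant.
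>
> 5. **Estimate.** Set $\hat g_i=2\cdot\mathbb 1\{i\notin S\}(\ell_i-\ell_J)/(1-x'_i)$ when measuring, and $\hat g=0$ when hedging.
>
> 6. **Bias.** For heavy $i$, let $\Delta_i=(1/y_i-\rho_i)_+$, add $\Delta_i$ to $\rho_i$, and set $b_i=-\kappa y_i\hat g_i^2-\lambda\Delta_i$. For light $i$, set $\Delta_i=0$ and $b_i=\kappa\hat g_i^2$.
>
> 7. **Update.** Replace $x$ by the maximizer of $\eta\langle v,\hat g+b\rangle-D_\psi(v,x)$ over $v\in\mathcal X$.

A window has at most $k\beta_s/\theta\le k$ pins, so the guard never runs out of slots. Every planned miss of an unfrozen unit is a real miss, so the learner can follow the plan. When measuring we have $\theta>M_s$, so $\ell_i$ is observed for every $i\notin S$, including $J$.

In a long window, $h-w_j>2$. This gives, for both lengths,
$$1-x'_i\ge y_i/2,\qquad |x^\circ_i-x_i|\le w_i/2,\qquad \tfrac12(\mathbb E x'+x^\circ)=x. \tag{1}$$

Since $\ell_i\le c_i$, the regret splits as
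$$\mathrm{Reg}\le\underbrace{\mathrm{Cost}-\sum_s\langle y_s,\ell_s\rangle}_{\text{Term (a)}}+\underbrace{\sum_s\langle u-x_s,\ell_s\rangle}_{\text{Term (b)}}.$$
Both terms are controlled by the weighted variance
$$V=\sum_iw_i(\ell_i-\bar\ell)^2=\frac1{2h}\sum_{i,j}w_iw_j(\ell_i-\ell_j)^2,\qquad \bar\ell=\frac1h\sum_iw_i\ell_i .$$
Let $n_{\rm long}$ and $n_{\rm short}$ count the windows of each length, and put $\mathcal E=BL^2+k\,n_{\rm long}+L\,n_{\rm short}$. The next two lemmas are proved in Appendix B.

**Lemma 2.** *With probability at least $1-\delta/2$,*
$$\text{Term (a)}\le\Big(4\kappa-\frac1{1024M}\Big)\sum_{s\text{ long}}V_s+O(\mathcal E).$$

**Lemma 3.** *With probability at least $1-\delta/2$,*
$$\text{Term (b)}\le96\kappa\sum_{s\text{ long}}V_s+O(\mathcal E).$$

Adding the two bounds cancels the variance and gives our main upper bound.

**Theorem 4.** *With paid loads, Algorithm 2 satisfies, with probability at least $1-\delta$,*
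$$\mathrm{Reg}=O\Big(\big(\sqrt{kT}+k^{-1/3}T^{2/3}\big)\log^3\frac{nT}\delta\Big).$$
*The same bound holds for its demand-paging version.*

*Proof.* Since $100\kappa\le1/(1024M)$, we have $\mathrm{Reg}=O(\mathcal E)$. Moreover, $n_{\rm long}\le T/(k\beta)+1$ and $n_{\rm short}\le T/(k\sqrt\beta)+1$. Hence
$$\mathcal E=O\Big(k\beta L^3+\frac T\beta+\frac{TL}{k\sqrt\beta}\Big).$$
By the choice of $\beta$, each of $k\beta$, $T/\beta$ and $T/(k\sqrt\beta)$ is at most $2\max\{\sqrt{kT},k^{-1/3}T^{2/3}\}$. ∎

The cost is always $O(T)$, so taking $\delta=1/T$ also bounds the expected regret.

## 5 A Matching Lower Bound

The lower bound for bandits with switching costs does not apply directly. A demand-paging learner changes its cache for free after a miss, and it can observe several pages by leaving slots empty.

We address the first difficulty by giving each candidate page a quiet period after every request. Loading the page wastes this period, which creates a switching cost. We address the second by charging for extra observations in the information bound. The proof is in Appendix C.

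**Theorem 5.** *Let $n\ge2k$. In all three models, every algorithm has expected regret at least $\sqrt{kT}/4$ on some fixed sequence, even with full information. If $k\ge2$, every miss-only algorithm for demand paging or paid loads has, on some fixed sequence, expected regret*
$$\Omega\Big(\sqrt{kT}+\frac{T^{2/3}}{k^{1/3}\log^{2/3}T}\Big).$$

The condition $k\ge2$ is needed, because with one slot a hit identifies the request.

## 6 Conclusions and Open Problems

We have determined the minimax regret of miss-only caching, up to constants for free loads and up to logarithmic factors for paid loads and demand paging. We did not optimize the constants or logarithms in Theorem 4.

Algorithm 2 counts rounds and stores weights for all $n$ pages. It remains open what can be achieved with $\widetilde O(k)$ memory, or by a learner that does not know how many hits occur between two misses.

## Appendix A. Omitted Details in Section 3

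*Proof of Theorem 1.* Let $\hat T_i=\sum_t\hat\ell_{t,i}$. The miss indicator in round $t$ equals $\langle y_t,\hat\ell_t\rangle+\gamma\sum_i\hat\ell_{t,i}$. The standard bound for entropic mirror descent with nonnegative losses gives
$$\sum_t\langle y_t-(\mathbf 1-u),\hat\ell_t\rangle\le\frac{D_\phi(\mathbf 1-u,y_1)}{2\gamma}+\gamma\sum_{t,i}y_{t,i}\hat\ell_{t,i}^2 .$$
The divergence equals $(n-k)\log\frac n{n-k}\le k$, and $y_{t,i}\hat\ell_{t,i}\le1$. Therefore
$$\mathrm{Reg}\le\sum_{i\notin S^\star}(\hat T_i-T_i)+\frac k{2\gamma}+2\gamma\sum_i\hat T_i. \tag{2}$$

Condition on the past and on $r_t=i$. The inequality $a/(1+a)\le\log(1+a)$ gives
$$\mathbb E\,e^{\gamma\hat\ell_{t,i}}\le\mathbb E\big[1+\gamma\mathbb 1\{i\notin C_t\}/y_{t,i}\big]\le e^\gamma.$$
Hence $\mathbb E\exp\big(\gamma\sum_{i\in R}(\hat T_i-T_i)\big)\le1$ for every fixed $R\subseteq[n]$. Average over all $2^n$ sets $R$ and apply Markov's inequality. With probability at least $1-\delta$,
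$$\prod_i\frac{1+e^{\gamma(\hat T_i-T_i)}}2\le\frac1\delta .$$
Since $(1+e^a)/2\ge\max\{1/2,e^{a/2}\}$, it follows that, for all $S$ simultaneously,
$$\sum_{i\notin S}(\hat T_i-T_i)\le\frac2\gamma\Big(|S|\log2+\log\frac1\delta\Big).$$
Using this in (2) with $S=S^\star$ and with $S=\emptyset$ gives $\mathrm{Reg}\le2\Lambda/\gamma+2\gamma T+4\log(1/\delta)$. ∎

## Appendix B. Omitted Details in Section 4

The requests are fixed in advance, so $c$, $\ell$ and $V$ are determined by the history before the window. Expectations below are conditional on this history and, where stated, on some of the window's draws.

We apply Lemma 9 at most $8+n(\log_2(nT)+2)$ times. Each application fails with probability at most $e^{-L}$, so the total failure probability is below $\delta/2$. We also use that $M_s\le M$ in every window, and that $\kappa M_s^2=O(L)$ in short windows.

### B.1 Proof of Lemma 2

We begin with a single shared slot.

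**Lemma 6.** *Suppose two pages share a slot as in the hedging plan, without the guard, and with swap probability $p\le1/2$. Suppose they receive $c$ and $c'$ requests in a fixed order, where $N=c+c'\le1/p$. Let $\xi$ be the number of misses minus $N/2$. There is a number $\Omega$, determined by the order, such that*
$$\mathbb E\xi\le\tfrac12-p\Omega/4,\qquad \operatorname{Var}\xi\le\Omega,\qquad (c-c')^2\le2\Omega .$$

*Proof.* Label the pages $\pm1$. Let $q_j$ be the $j$-th request and $\sigma_j$ the absent page just before it. Then $2\xi=\sum_j\sigma_jq_j$. The variables $\zeta_j=\sigma_{j+1}-(1-p)\sigma_j+pq_j$ are martingale differences with conditional variance at most $4p$.

Define $R_{N+1}=0$ and $R_j=q_j+(1-p)R_{j+1}$, and let $\Omega=R_1^2+p\sum_{j=1}^NR_{j+1}^2$. Summation by parts gives
$$2\xi=\sigma_1R_1+\sum_jR_{j+1}\zeta_j-p\sum_jq_jR_{j+1}.$$
Since $\sigma_1$ is a fair sign, $\operatorname{Var}(2\xi)\le4\Omega$. Squaring the recursion and summing over $j$ gives
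$$2(1-p)\sum_jq_jR_{j+1}=R_1^2+(2p-p^2)\sum_jR_{j+1}^2-N\ge\Omega-N .$$
Thus $\mathbb E[2\xi]\le pN-p\Omega/2$. Finally, $\sum_jq_j=R_1+p\sum_jR_{j+1}$, so Cauchy–Schwarz gives $(c-c')^2\le(1+pN)\Omega$. ∎

**The guard.** Condition on the plan, including all swap coins. For each unit, let $m$ be its number of misses if the plan ran for the whole window without the guard. Let $\theta_{\max}$ be the largest possible threshold, which is $\Theta_s$ when hedging and $M_s+\Theta_s$ when measuring. Define
$$Y=\sum_{\text{units}}\min\{m,\theta_{\max}\},\qquad G=\sum_{\text{units}}\big(\min\{m,\theta_{\max}\}-\theta\big)_+ .$$
Let $P$ be the number of misses on displaced occupants, plus two loads per pin (one to pin and one to restore). The window costs at most $Y-G+P$ plus the loads made by the plan.

The frozen plan does not depend on the order of the slots, and it has at most $k\beta_s$ hits. Each pin therefore displaces at most $\beta_s$ hits in expectation, and
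$$\mathbb EP\le3\beta_s\sum_{\text{units}}\Pr(\theta\le m).$$

Put $Z=2^L-1\ge T$. Consider a unit for which exactly $j\ge1$ of the possible thresholds are at most $m$. Then $\Pr(\theta\le m)=(2^j-1)/Z$. With probability $(2^{j-1}-1)/Z$, the unit contributes at least $20\beta_s$ to $G$. Its expected contribution is thus at least $10\beta_s(\Pr(\theta\le m)-1/Z)$.

Every such unit receives at least $20\beta_s$ requests, so $\sum_s(\frac32\mathbb EP_s-\frac12\mathbb EG_s)\le T/(4Z)\le1$. Lemma 9(b) now gives $\sum_s(P_s-G_s)\le1+BL$.

**Loads of the plan.** A long window has at most $k$ pairs, and a short one has at most $8$ by Lemma 8. Given the pairs, each makes at most $\Theta_s/(2M_s)\le1$ swaps in expectation. By Lemma 9(b), the total number of swaps is $O(\mathcal E)$.

The first plan needs at most $k$ loads, and so does any change of plan adjacent to a long window. In a short window, the planned cache differs from $H$ in at most $16$ pages, and $\|\mathbf 1_H-x\|_1\le2h<6$. By Lemma 7 below, the update moves $x$ by at most $h<3$ in $\|\cdot\|_1$. A change of plan between two short windows therefore needs $O(1)$ loads. Altogether,
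$$\mathrm{Cost}\le\sum_sY_s+O(\mathcal E). \tag{3}$$

**Bounding $Y$.** Let $z=\mathbf 1_S$ when measuring and $z=(\mathbf 1_S+\mathbf 1_{S'})/2$ when hedging. By (1), $\mathbb Ez=x$. Call page $i$ *hot* if $c_i>M_s$, and let $K=\sum_{i\text{ hot}}(1-z_i)$. When measuring,
$$Y\le\langle\mathbf 1-z,\ell\rangle+\Theta_sK .$$

When hedging, there are three kinds of unit.

- A single page $i$ contributes at most $\ell_i-\frac{M_s}2\mathbb 1\{i\text{ hot}\}$.
- A pair $\{i,j\}$ with $a\ge1$ hot members contributes at most
$$\Theta_s\le\frac{\ell_i+\ell_j}2-\frac{aM_s}4-\frac{(\ell_i-\ell_j)^2}{32M_s}.$$
- A pair with no hot member contributes at most $(\ell_i+\ell_j)/2+\xi$, where Lemma 6 applies with $p=1/(2M_s)$.

Given the pairs, the variables $\xi$ are independent. Apply Lemma 9(a) to their centered sum in each window, and use $B\ge16M$. Summing over all pairs with no hot member, in all windows,
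$$\sum\xi\le\sum\Big(\frac12-\frac\Omega{8M_s}+\frac\Omega B\Big)+BL\le-\sum\frac{(\ell_i-\ell_j)^2}{32M_s}+O(\mathcal E).$$

Let $\Gamma=\sum_{\text{pairs}}(\ell_i-\ell_j)^2/M_s$, with $\Gamma=0$ when measuring. We have shown that
$$\sum_sY_s\le\sum_s\Big[\langle y,\ell\rangle+\langle x-z,\ell\rangle+K\Big(\Theta_s\mathbb 1\{\text{measure}\}-\frac{M_s}2\mathbb 1\{\text{hedge}\}\Big)-\frac\Gamma{32}\Big]+O(\mathcal E). \tag{4}$$
It remains to bound the last three terms in the bracket.

*The linear term.* It has mean zero and equals $\langle x-z,\ell-\bar\ell\mathbf 1\rangle$. We have $\|x-z\|_1\le2k$ and $\mathbb E|x_i-z_i|\le2w_i$, so its second moment is at most $4kV$ by Cauchy–Schwarz. By Lemma 9(a), its sum is at most $4\kappa\sum_sV_s+BL$. Short windows have $V\le3M_s^2$ and contribute $O(\mathcal E)$.

*The hot term.* Let $y_{\rm hot}=\sum_{i\text{ hot}}y_i$. By (1),
$$\mathbb E[K\mathbb 1\{\text{measure}\}]\le\tfrac34y_{\rm hot},\qquad \mathbb E[K\mathbb 1\{\text{hedge}\}]\ge\tfrac14y_{\rm hot}.$$
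Since $M_sK\le k\beta_s$ and $M_s=20\Theta_s$, Lemma 9(b) bounds the sum of this term by $BL$.

*The profit term.* Consider a long window, and write $w_i^\circ=x_i^\circ(1-x_i^\circ)$. By (1), $w_i/2\le w_i^\circ\le3w_i/2$. When hedging, Lemma 8 gives $|S\setminus S'|\le3h+2\le4h$ and, for $i\ne j$,
$$\Pr(i\in S\setminus S',\ j\in S'\setminus S)=\Pr(i\in S,j\notin S)\Pr(j\in S',i\notin S')\ge w_i^\circ w_j^\circ .$$
Consequently,
$$\mathbb E\Gamma\ge\frac12\cdot\frac1{4h}\sum_{i,j}\frac{w_iw_j}4\cdot\frac{(\ell_i-\ell_j)^2}M=\frac V{16M}.$$
Since $0\le\Gamma\le kM$, Lemma 9(b) gives $\sum_s\Gamma_s\ge\sum_{s\text{ long}}V_s/(32M)-BL$.

Substituting these three bounds into (4) and then (3) proves Lemma 2. ∎

### B.2 Proof of Lemma 3

Let $g=\mathbb E\hat g$. It equals $\ell-\bar\ell\math1$ in a long window and $\ell$ in a short one. By (1), $y_i|\hat g_i|\le4M$ and $\mathbb E\hat g_i^2\le4\,\mathbb E(\ell_i-\ell_J)^2/y_i$. Thus $U=\sum_ix_iy_i^2\hat g_i^2$ satisfies
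$$0\le U\le16kM^2,\qquad \mathbb EU\le8V\ \text{ (long)},\qquad \mathbb EU\le12M_s^2\ \text{ (short)}. \tag{5}$$

**Lemma 7.** *Let $f=\hat g+b$, and let $x^+$ be the next iterate. Then $\|x^+-x\|_1\le h$ and*
$$\langle x^+-x,f\rangle-D_\psi(x^+,x)/\eta\le\kappa U+\frac\lambda2\sum_iy_i\Delta_i .$$

*Proof.* Since $\kappa M\le1/16$, we have $|f_i|\le\frac32|\hat g_i|+\lambda\Delta_i$. Also $y_i\Delta_i\le1$, so
$$\eta y_i|f_i|\le6\eta M+1/8<1/6.$$

On the interval $|v_i-x_i|\le w_i/2$, the $i$-th summand of $\psi$ has second derivative at least
$$\frac49\Big(\frac1{x_i}+\frac1{y_i^2}\Big)\ge\frac1{3x_iy_i^2}.$$
Its first derivative therefore changes by at least $1/(6y_i)$ between $x_i$ and either endpoint. Hence the unconstrained maximizer of the concave function $\langle v-x,f\rangle-D_\psi(v,x)/\eta$ lies in these intervals. The maximum is at most
$$\tfrac32\eta\sum_ix_iy_i^2f_i^2\le7\eta U+3\eta\lambda^2\sum_iy_i\Delta_i,$$
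which proves the second claim.

For the first claim, let $\tilde x$ be the maximizer under the box constraints alone. Then $\|\tilde x-x\|_1\le h/2$. The multiplier for the constraint $\sum_iv_i=k$ moves all coordinates in the same direction. Thus $\|x^+-\tilde x\|_1=|k-\sum_i\tilde x_i|\le h/2$. ∎

**Mirror descent.** Set $u'=(1-1/T)u+x_1/T\in\mathcal X$, where $x_1$ is the initial iterate. Replacing $u$ by $u'$ decreases Term (b) by at most $1$. Since $\nabla\psi(x_1)$ is a multiple of $\mathbf 1$,
$$D_\psi(u',x_1)=\psi(u')-\psi(x_1)\le2k\log(nT)+k\le kL .$$
The three-point inequality and Lemma 7 give
$$\sum_s\langle u'-x_s,f_s\rangle\le\frac{kL}\eta+\kappa\sum_sU_s+\frac\lambda2\sum_{s,i}y_{s,i}\Delta_{s,i}. \tag{6}$$

Because $\langle u'-x,\ell\rangle=\langle u'-x,g\rangle$, it remains to bound $\sum_s\langle u'-x,g-\hat g-b\rangle$. We split $u'-x=(\mathbf 1_H-x)+(u'-\mathbf 1_H)$.

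**The learner's part.** The vector $a=\mathbf 1_H-x$ satisfies $|a_i|\le2x_iy_i$. Hence $|\langle a,\hat g\rangle|\le8kM$ and $\langle a,\hat g\rangle^2\le4kU$. Lemma 9(a) and the definition of $b$ give
$$\sum_s\langle a,g-\hat g-b\rangle\le4\kappa\sum_s\mathbb EU_s+BL+4\kappa\sum_sU_s+\lambda\sum_{s,i}y_{s,i}\Delta_{s,i}. \tag{7}$$

**Light pages.** When $i$ is light, $\kappa|\hat g_i|\le8\kappa M\le1/2$. Lemma 9(c) gives, for every $i$,
$$\sum_{s:\,i\text{ light}}(g_i-\hat g_i-\kappa\hat g_i^2)\le L/\kappa.$$
These sums carry weights $u'_i$, so they contribute at most $kL/\kappa=BL$.

**Heavy pages.** This is where the pessimistic bias cancels the deviation. Fix $i$ and $q=2^{-j}$ with $1\le j\le\lceil\log_2(nT)\rceil$. Apply Lemma 9(c) with parameter $\kappa q$ to the windows in which $i$ is heavy and $y_i\ge q$. Over those windows,
$$\sum(\hat g_i-g_i-\kappa y_i\hat g_i^2)\le\frac L{\kappa q}.$$

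Let $\rho_i$ now denote its final value. If $i$ was ever heavy, then $2<\rho_i\le nT$, and we can choose $q$ with $1/(2\rho_i)<q\le1/\rho_i$. This choice includes every window in which $i$ is heavy. Since $\sum_s\Delta_{s,i}=\rho_i$,
$$\sum_{s:\,i\text{ heavy}}(u'_i-1)(g_i-\hat g_i-b_i)\le(1-u'_i)\Big(\frac{2L}\kappa-\lambda\Big)\rho_i=-\frac78\lambda(1-u'_i)\rho_i .$$
Together with the $\Delta$-terms in (6) and (7), page $i$ contributes at most
$$\lambda\Big[\frac32\sum_sy_{s,i}\Delta_{s,i}-\frac78(1-u'_i)\rho_i\Big].$$

If $i\notin S^\star$, then $1-u'_i\ge7/8$, and $y_{s,i}<1/2$ whenever $\Delta_{s,i}>0$. The bracket is therefore at most $(\frac34-\frac{49}{64})\rho_i\le0$.

If $i\in S^\star$, each nonzero $y_{s,i}\Delta_{s,i}$ is an increment of $\rho_i$ divided by its new value. These sum to at most $1+\log(nT)$. All pages together thus contribute $O(k\lambda L)=O(BL^2)$.

Finally, Lemma 9(b) gives $\kappa\sum_sU_s\le\frac32\kappa\sum_s\mathbb EU_s+BL$. Collecting terms,
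$$\text{Term (b)}\le12\kappa\sum_s\mathbb EU_s+O(BL^2),$$
and (5) completes the proof. ∎

## Appendix C. Proofs for Section 5

**The $\sqrt{kT}$ term.** We include the known argument (see Bhattacharjee et al., 2020). Request $2k$ pages uniformly and independently. The learner has at most $T/2$ hits in expectation.

Split the pages into $k$ pairs, with count differences $d_1,\dots,d_k$. Caching the more popular page of each pair gives $T/2+\frac12\sum_j|d_j|$ hits. With $v=T/k\ge1$, we have $\mathbb Ed_j^2=v$ and $\mathbb Ed_j^4\le4v^2$. Hölder's inequality gives $\mathbb E|d_j|\ge\sqrt v/2$, so the expected regret is at least $\sqrt{kT}/4$.

This term dominates when $T<k^2$. Assume from now on that $T\ge k^2$ and $k\ge2$. Fix a demand-paging algorithm with worst-case expected regret $R$. Requesting one page in every round shows that $R\ge1$.

**The sequence.** Label $k+1$ of the pages $0,1,\dots,k$, and set
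$$N=\lfloor T/k\rfloor,\qquad d=\lfloor\log_2N\rfloor+1,\qquad \sigma^2=\frac{2^{-11}}d,\qquad \varepsilon=\frac1{16}\Big(\frac k{d^2N}\Big)^{1/3}\le\frac1{16}.$$

Let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero bit cleared. Following Dekel et al. (2014), define $W_0=0$ and $W_t=W_{\mathrm{pa}(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$. For $t\le N$, the variable $W_t$ has at most $d$ summands, so Chebyshev's inequality gives $\Pr(|W_t|>1/16)\le1/8$. Each integer lies in at most $d$ of the intervals $(\mathrm{pa}(t),t]$, because intervals of equal length are disjoint.

For $\chi\in\{0,\dots,k\}$ and $i\in[k]$, let $\mu_{t,i}$ be $3/8+W_t-\varepsilon\mathbb 1\{i=\chi\}$ clipped to $[1/4,1/2]$. Given these values, draw independent fair bits $A_{t,i}$ for $t\ge0$, and independent $G_{t,i}\sim\mathrm{Bernoulli}(\mu_{t,i})$.

The sequence has $N$ blocks of $k$ rounds. Round $(t,i)$ requests page $i$ if $(1-A_{t-1,i})A_{t,i}G_{t,i}=1$, and page $0$ otherwise. Any leftover rounds request page $0$. Write $\mathbb P_\chi$ for the resulting law.

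**Observations and switches are costly.** Let $o_{t,i}$ indicate that page $i$ or page $0$ is uncached in round $(t,i)$, and call such a round *observed*. Let $f_{t,i}$ indicate that page $0$ is uncached in that round. Set $o_{0,i}=f_{0,i}=0$. An unobserved round is a hit for either request, so it reveals nothing.

Condition on $W$. Given all earlier rounds and $A_{t-1,i}$, page $i$ is requested in round $(t,i)$ with probability $(1-A_{t-1,i})\mu_{t,i}/2\le1/4$. The miss probability is therefore at least
$$o_{t,i}(1-A_{t-1,i})\mu_{t,i}/2+f_{t,i}/2. \tag{8}$$

Put $e_{t,i}=o_{t-1,i}(1-o_{t,i})$, so that
$$o_{t,i}=o_{t-1,i}+(1-o_{t-1,i})o_{t,i}-e_{t,i}.$$
The first two terms are independent of $A_{t-1,i}$. Indeed, before round $(t,i)$, this bit can affect the learner only through an observation in round $(t-1,i)$.

If $e_{t,i}=1$ and $f_{t-1,i}=0$, then page $i$ was loaded between rounds $(t-1,i)$ and $(t,i)$. Under demand paging this forces $A_{t-1,i}=1$. It follows that
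$$\mathbb E\big[o_{t,i}(\tfrac12-A_{t-1,i})\big]=\mathbb E\big[e_{t,i}(A_{t-1,i}-\tfrac12)\big]\ge\mathbb E\big[\tfrac12e_{t,i}-f_{t-1,i}\big].$$
Substituting into (8), summing, and using $\mu_{t,i}\in[1/4,1/2]$, we obtain
$$\mathbb E\,\mathrm{Cost}\ge\mathbb E\sum_{t,i}\big(o_{t,i}\mu_{t,i}/4+e_{t,i}/16\big).$$

Every block has an observed round. This is because one of the $k+1$ pages is uncached when the block starts, and it stays uncached until it is requested. Let $(t,I_t)$ be the first observed round of block $t$.

Let $X$ count all other observed rounds, and let $Q=X+|\{t\ge2:I_t\ne I_{t-1}\}|$. If $I_t\ne I_{t-1}$, then either $e_{t,I_{t-1}}=1$ or round $(t,I_{t-1})$ is counted in $X$. Hence $Q\le2X+\sum_{t,i}e_{t,i}$, and
$$\mathbb E\,\mathrm{Cost}\ge\mathbb E\Big[\frac14\sum_t\mu_{t,I_t}+\frac Q{32}\Big]. \tag{9}$$
The fixed cache that omits only page $j\in[k]$ has $\frac14\sum_t\mathbb E\mu_{t,j}$ expected misses. Taking $\chi=0$ in (9) gives $\mathbb E_0Q\le32R$.

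**Information.** Consider a transcript that starts with the learner's seed and all the bits $A_{t,i}$. For each block it then lists $\tilde W_t=W_t-\varepsilon\mathbb 1\{I_t=\chi\}$, followed by $G_{t,j}$ for the observed rounds in order. The transcript so far determines the next observed round. In particular, $I_t$ is determined before block $t$.

Put $\tilde W_0=0$, and let $I_0$ be a dummy symbol. Given the earlier entries, $\tilde W_t$ is Gaussian with variance $\sigma^2$ and mean
$$\tilde W_{\mathrm{pa}(t)}-\varepsilon\big(\mathbb 1\{I_t=\chi\}-\mathbb 1\{I_{\mathrm{pa}(t)}=\chi\}\big).$$
An observed $G_{t,j}$ is Bernoulli, and its parameter is the clipped value of
$$3/8+\tilde W_t+\varepsilon\big(\mathbb 1\{I_t=\chi\}-\mathbb 1\{j=\chi\}\big).$$
Two Bernoulli laws with parameters in $[1/4,1/2]$ at distance at most $\varepsilon$ have divergence at most $6\varepsilon^2$. The chain rule for the transcript laws gives
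$$\sum_{\chi=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)\le\frac{\varepsilon^2}{\sigma^2}\mathbb E_0|\{t:I_t\ne I_{\mathrm{pa}(t)}\}|+12\varepsilon^2\mathbb E_0X\le\frac{\varepsilon^2d}{\sigma^2}(\mathbb E_0Q+1)\le33\cdot2^{11}d^2\varepsilon^2R .$$

If this sum exceeds $k/32$, then $R=\Omega(k/(d^2\varepsilon^2))$.

Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. For every $t$, we then have
$$\frac1k\sum_{\chi=1}^k\mathbb P_\chi(I_t\ne\chi)\ge1-\frac1k-\frac18\ge\frac38.$$
Moreover, $\mu_{t,I_t}-\mu_{t,\chi}\ge\varepsilon\big(\mathbb 1\{I_t\ne\chi\}-\mathbb 1\{|W_t|>1/16\}\big)$. Comparing (9) with the cache that omits $\chi$, and averaging over $\chi$, gives $R\ge\varepsilon N/16$.

In both cases, $R=\Omega(k^{1/3}N^{2/3}d^{-2/3})$. Since $N\ge T/(2k)$, Theorem 5 follows. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 8 (dependent rounding; Srinivasan, 2001).** *For every fractional cache $x$, there is a distribution $\mathrm{Round}(x)$ over $k$-sets $S$ such that:*

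- *$\Pr(i\in S)=x_i$ for every $i$;*
- *$\Pr(i\in S,j\notin S)\ge x_iy_j$ for $i\ne j$;*
- *$|S\triangle H|\le2h+2$ always.*

*In particular, any two samples satisfy $|S\setminus S'|\le2h+2$.*

*Proof.* While two coordinates are fractional, transfer a mean-zero random amount between them so that one becomes integral. Every coordinate is a martingale, and every product of two distinct coordinates is a supermartingale. This gives the first two claims.

As long as possible, choose both coordinates inside the initial set $H$ or both outside it. At most one further step is needed, and it changes each of the two sums by less than $1$. Hence $|S\triangle H|\le\sum_i\min\{x_i,y_i\}+2\le2h+2$. ∎

**Lemma 9.** *Consider bounded adapted sequences of bounded length, and let $\mathbb E_s$ denote conditional expectation given the preceding $\sigma$-field. Each statement below holds with probability at least $1-e^{-L}$.*

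*(a) If $Z_s\le B$, then $\sum_sZ_s\le\sum_s(\mathbb E_sZ_s+\mathbb E_sZ_s^2/B)+BL$.*

*(b) If $X_s,Y_s\in[0,B/2]$, then $\sum_s(X_s-Y_s)\le\sum_s(\frac32\mathbb E_sX_s-\frac12\mathbb E_sY_s)+BL$.*

*(c) If $a>0$ is fixed and $a|Z_s|\le1/2$, then $\sum_s(Z_s-\mathbb E_sZ_s-aZ_s^2)\le L/a$.*

*Proof.* For (a), use $e^z\le1+z+z^2$ for $z\le1$. For (c), use $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Each inequality yields an exponential supermartingale, and Markov's inequality gives the claim. Part (b) follows from (a), because $(X_s-Y_s)^2\le\frac B2(X_s+Y_s)$. ∎
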